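\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\laint}{\ensuremath{\mathcal{LA}(\mathbb{Z})}}
\newcommand{\defas}{\stackrel{\text{\tiny def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sref}[1]{\S\ref{#1}}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\title{The Cost of One Mixed Atom in Cutting-Plane Interpolation\\
for Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Griggio, Le and Sebastiani compute Craig interpolants in linear integer
arithmetic (\laint) from SMT refutations whose theory lemmas have
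Chv\'atal--Gomory cutting-plane proofs. Their method accepts case splits on any
linear atom over the input variables, except on \emph{mixed} atoms, which
contain local variables of both input formulas. On their benchmarks this
restriction had no cost on average.

\noindent
We show that in this proof system a single mixed atom can give an exponential
speed-up. We construct pairs of conjunctions of $O(n)$ inequalities, with
$O(n)$-bit coefficients, that are refuted with one mixed atom and $4n$ cuts.
Without mixed atoms, every refutation has at least $2^n$ atoms or $2^n$ cuts,
even if propositional reasoning and reasoning confined to one side are free. We
also determine the exponent of the overhead up to a constant factor. In a
refutation of size $S$ whose cuts are nested to depth $r\ge1$, a single mixed
inequality can be eliminated within size $(S+1)^{4r+4}$, and size $(S/10r)^r$
can be necessary. The lower bounds concern refutations: the pairs above have
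interpolants of polynomial size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \emph{Craig interpolant} for an inconsistent pair of formulas $(A,B)$ is a
consequence of $A$ that contradicts $B$ and mentions only the uninterpreted
symbols that the two formulas share. Model checkers use interpolants to guess
invariants and to refine abstractions, and they usually obtain them by
annotating a refutation found by an SMT solver \cite{McM05,Rum26}. An
interpolating solver therefore depends on two things: the annotation must be
cheap, and the refutations that can be annotated must not be much longer than
the others.

For linear integer arithmetic (\laint), the first requirement was met by
Griggio, Le and Sebastiani \cite{GLS12}. Earlier procedures used modular
equalities, and either risked an exponential growth of the interpolant
\cite{BKRW10} or excluded some cuts \cite{KLR10}. Following an idea of Pudl\'ak
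\cite{Pud97}, the procedure of \cite{GLS12} uses the ceiling function instead.
It annotates an arbitrary cutting-plane proof with one ceiling per cut.

The second requirement is more delicate. A cut inside a theory lemma may combine
$A$-local and $B$-local variables, but the procedure does not allow a \emph{case
split} on such an $AB$-mixed term. Solvers do generate these splits, for
instance in the ``cuts from proofs'' algorithm \cite{DDA09}. Two responses have
been pursued. One is to suppress mixed splits during the search; in the
experiments of \cite{GLS12} this affected individual benchmarks but not the
overall running time. The other is to accept them and use a more elaborate
annotation \cite{CHN13}. As far as we know, no lower bound has shown that the
first response loses more than a polynomial factor once arbitrary cutting-plane
lemmas are available. Examples with few variables cannot show it, since in
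fixed dimension every inconsistent conjunction of inequalities is refuted by a
bounded number of cuts \cite{CCT87}.

We define the proof system in \sref{sec:background} and then prove two results
about it. In both, atoms are linear over the input variables, and lemmas that
involve both sides are proved by Chv\'atal--Gomory cuts. A refutation is
\emph{pure} if it has no mixed atom.

First (\sref{sec:upper}), we show that a refutation of size $S$, with one mixed
inequality and with cuts nested to depth $r$, can be replaced by a pure
refutation of size at most $(S+1)^{4r+4}$. The bound depends neither on the
number of variables nor on the coefficients. It follows from a general way of
removing the splits from a branch-and-cut tree.

Second (\sref{sec:lower}), we prove our main result: the exponent must grow
linearly with $r$. For every $n$ and every power of two $m\ge2$, we give a pair
of conjunctions, with $O(n\log m)$-bit coefficients, that has a refutation of
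size $6mn+7$ and depth at most $n$ with one mixed atom. All its pure refutations
have size at least $m^n$. For $m=2$ the gap is exponential. The bound allows any
pure splits, any form of clause learning, and cuts of any depth with any
coefficients, so no search heuristic within this system can avoid it.

Finally, \sref{sec:eval} examines the hard instances more closely,
\sref{sec:related} discusses earlier work, and \sref{sec:concl} concludes.

\section{Background: refutations in SMT(\laint)}
\label{sec:background}

We use the following notation.
\begin{itemize}
\item All variables range over $\Z$. For a pair $(A,B)$, the vectors $x$, $y$
  and $z$ collect the $A$-local, the common and the $B$-local variables.
\item A \emph{term} $t$ is an affine function of these variables whose
  coefficients and constant are integers. An \emph{atom} is $(t\le0)$ or $(t=0)$.
\item A term or atom is \emph{$A$-pure} if it involves only $x,y$, and
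  \emph{$B$-pure} if it involves only $y,z$. It is \emph{pure} in either case
  and \emph{mixed} otherwise.
\item Polyhedra are rational and are regarded as sets of real points. We write
  $[m]$ for $\{1,\dots,m\}$.
\end{itemize}

\subsection{Cutting-plane proofs}

\begin{defi}
A \emph{cut} for a polyhedron $Q$ is an inequality $\mu\cdot w\le\delta$, with
$\mu$ and $\delta$ integral, such that $\mu\cdot w<\delta+1$ holds on $Q$. A
\emph{cutting-plane refutation} of $Q$ is a sequence
$Q=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_L=\emptyset$, where $Q_i$ is
obtained from $Q_{i-1}$ by adding one cut for $Q_{i-1}$. It has \emph{depth} at
most $r$ if its cuts can be grouped into $r$ rounds, each consisting of cuts for
the polyhedron left by the earlier rounds.
\end{defi}

A cut for $Q$ is also a cut for every polyhedron contained in $Q$. By Farkas'
lemma, a cut amounts to some applications of the Comb rule of \cite{GLS12}
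followed by one application of its Division rule. We count only the latter.

\subsection{Pure refutations}

For a set $\eta$ of literals, let $Q(\eta)$ be the polyhedron defined by its
equalities and inequalities, where $\neg(t\le0)$ is read as $t\ge1$. Negated
equalities are ignored in $Q(\eta)$; a solver handles them by case splits.

\begin{defi}
\label{def:refutation}
Let $A$ and $B$ be sets of clauses. A \emph{refutation} of $(A,B)$ is a finite
set of lemmas whose union with $A$ and $B$ is propositionally unsatisfiable.
There are two kinds of lemmas:
\begin{enumerate}
\item a \emph{one-sided lemma} is an \laint-valid clause whose atoms are all
  $A$-pure or all $B$-pure;
\item a \emph{cutting-plane lemma} is a clause
  $\neg\eta\defas\bigvee_{\ell\in\eta}\neg\ell$ together with a cutting-plane
  refutation of $Q(\eta)$.
\end{enumerate}
The \emph{size} of the refutation is the total number of its distinct atoms
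(including those of $A$ and $B$), lemmas and cuts. Its \emph{depth} is the
largest depth of a cutting-plane lemma. It is \emph{pure} if all its atoms are
pure. Cuts do not count as atoms, and may always be mixed.
\end{defi}

Every refutation interpolated in \cite{GLS12} is a pure refutation in this
sense. A conflict over the rationals needs no cut, a conflict among Diophantine
equations needs one, and each Strengthen or Division step is one cut. The
branch-and-bound lemmas admitted there are one-sided, and so are the clauses
$\neg(t\le0)\lor(t+1\le0)\lor(t=0)$ that replace mixed splits.

Definition~\ref{def:refutation} charges nothing for resolution steps or for the
proofs of one-sided lemmas, which makes lower bounds stronger. For the upper
bounds we also count the resolution steps.

\section{From mixed refutations to pure refutations}
\label{sec:upper}

Since cuts may be mixed, we can get rid of a mixed split by simulating it with
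cuts. We do this first for trees of splits and then for refutations.

\subsection{Removing the splits of a branch-and-cut tree}

\begin{defi}
A \emph{branch-and-cut tree} for a polyhedron $Q$ is a binary tree. Each inner
node carries a \emph{split}: its left edge is labelled $\mu\cdot w\le\delta$ and
its right edge $\mu\cdot w\ge\delta+1$, with $\mu$ and $\delta$ integral. Each
leaf carries a cutting-plane refutation, grouped into rounds, of the
intersection of $Q$ with the labels on its path. The \emph{normals} of the tree
are the vectors $\mu$ of its splits and cuts. Its \emph{weight} is the number of
leaves plus the total number of rounds.
\end{defi}

The \emph{width} of $Q$ along $\mu$ is $\sup_Q\mu\cdot w-\inf_Q\mu\cdot w$.

\begin{lem}
\label{lem:flat}
If $Q\neq\emptyset$ has a branch-and-cut tree with at most $s\ge1$ splits and
cuts in total, then $Q$ has width less than $s$ along some normal of the tree.
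\end{lem}

\begin{proof}
Otherwise there is a nonempty polytope $K\subseteq Q$ of width at least $s$
along every normal. Regard each cut as a split whose right child is empty. We
obtain a tree with at most $s$ splits in which the polyhedron of every leaf is
empty. We claim that a node with $s'$ splits in its subtree contains no
translate of $\frac{s'}{s}K$. At the root this contradicts $K\subseteq Q$.

The claim holds at the leaves. Consider a split $(\mu,\delta)$ whose subtrees
have $s_1$ and $s_2$ splits, and suppose that its node contains a translate $K'$
of $\frac{s_1+s_2+1}{s}K$. Let $W\ge s$ be the width of $K$ along $\mu$, and put
$\gamma\defas\min_{K'}\mu\cdot w+s_1W/s$. Shrinking $K'$ towards a point that
minimizes $\mu\cdot w$ gives a translate of $\frac{s_1}{s}K$ on which
$\mu\cdot w\le\gamma$. Shrinking it towards a maximizer gives a translate of
$\frac{s_2}{s}K$ on which $\mu\cdot w\ge\gamma+W/s\ge\gamma+1$. If
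$\gamma\le\delta$, the first lies in the left child. Otherwise the second lies
in the right child. Both cases contradict the induction hypothesis.
\end{proof}

The next lemma is the classical lifting of cuts from a face
\cite{Sch86,CCT87}. We include its short proof.

\begin{lem}
\label{lem:lift}
Let $\nu\cdot w\le b$ hold on $Q$, with $\nu$ and $b$ integral. If
$F\defas Q\cap\{\nu\cdot w=b\}$ has a cutting-plane refutation with $L$ cuts,
then $\nu\cdot w\le b-1$ can be derived from $Q$ with at most $L+1$ cuts.
\end{lem}

\begin{proof}
If $F=\emptyset$, then $\nu\cdot w\le b-1$ is a cut. Otherwise let
$\mu\cdot w\le\delta$ be the first cut for $F$. By linear programming duality
there is a $\kappa$ such that
\[
\mu\cdot w+\kappa(\nu\cdot w-b)\le\max_{w'\in F}\mu\cdot w'<\delta+1
\qquad\text{for all }w\in Q .
\]
This remains true when $\kappa$ increases, so we may take $\kappa\in\Z$. Then
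$(\mu+\kappa\nu)\cdot w\le\delta+\kappa b$ is a cut for $Q$ that has the same
effect on $F$ as the original cut. We conclude by induction on $L$.
\end{proof}

\begin{thm}
\label{thm:tree}
Suppose that $Q$ has a branch-and-cut tree with $k$ splits, at most $r$ rounds
at each leaf, and at most $s\ge1$ splits and cuts in total. Then $Q$ has a
cutting-plane refutation with fewer than $(s+1)^{2(k+1)(r+1)-2}$ cuts.
\end{thm}

\begin{proof}
Fix $s$. Let $T(\Phi)$ be the least number of cuts that suffices for every
polyhedron having a tree of weight at most $\Phi$ with at most $s$ splits and
cuts. Clearly $T(1)=0$. For $\Phi\ge2$, repeat the following steps while the
current polyhedron $Q$ is nonempty.
\begin{enumerate}
\item By Lemma~\ref{lem:flat}, choose a split or cut $(\mu,\delta)$ of the tree
  such that $Q$ has width less than $s$ along $\mu$. For every integer
  $b>\delta$, the slice $Q\cap\{\mu\cdot w=b\}$ has a tree of weight at most
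  $\Phi-1$. Indeed, if we chose a split, we replace its node by its right
  subtree. If we chose a cut in round $i$ of some leaf, we delete round $i$ and
  all later rounds of that leaf. The earlier rounds imply
  $\mu\cdot w<\delta+1$, so on the slice they already refute the leaf.
\item Derive $\mu\cdot w\le\delta$ on all of $Q$. Start with the cut
  $\mu\cdot w\le\lfloor\max_Q\mu\cdot w\rfloor$, and lower the bound one unit at
  a time using (1) and Lemma~\ref{lem:lift}. After at most $s$ such steps the
  bound is at most $\delta$ or the polyhedron is empty. This takes at most
  $1+s(T(\Phi-1)+1)$ cuts.
\item Delete the chosen cut from the tree, or replace the chosen split by its
  left subtree. The result is a tree for the new polyhedron, with no larger
  weight and with fewer splits and cuts.
\end{enumerate}
A tree without splits and cuts exists only for the empty polyhedron, so there
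are at most $s$ repetitions. Hence
\[
T(\Phi)+1\le 1+s+s^2\,(T(\Phi-1)+1)\le(s+1)^2\,(T(\Phi-1)+1),
\]
and $T(\Phi)<(s+1)^{2\Phi-2}$. The given tree has weight at most $(k+1)(r+1)$.
\end{proof}

\subsection{Removing one mixed atom}

\begin{cor}
\label{cor:upper}
Suppose that $(A,B)$ has a refutation of size $S$ and depth at most $r$ whose
only mixed atom is an inequality $\theta$. Then $(A,B)$ has a pure refutation of
size at most $(S+1)^{4r+4}$.
\end{cor}

\begin{proof}
Discard lemmas that contain both $\theta$ and $\neg\theta$. Replace the lemmas
of the forms $C\lor\theta$ and $D\lor\neg\theta$ by all their resolvents
$C\lor D$. This preserves propositional unsatisfiability, and there are at most
$S^2/4$ resolvents. The polyhedron of the negated literals of $C\lor D$ has a
branch-and-cut tree with one split, on $\theta$, whose leaves are the proofs of
the two lemmas. By Theorem~\ref{thm:tree}, fewer than $(S+1)^{4r+2}$ cuts refute
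it. The new size is at most $S+\frac{S^2}{4}(S+1)^{4r+2}\le(S+1)^{4r+4}$.
\end{proof}

A resolution proof with $R$ steps for the old lemmas gives one with at most
$(S+1)R$ steps for the new ones. For each $C$, run its restriction to
$\theta=\top$ on the clauses $C\lor D$ to derive a subclause of $C$. Then run
its restriction to $\theta=\bot$.

Thus one mixed inequality saves only a polynomial factor when the lemmas have
bounded depth. This includes lemmas with one tightening per branch, which are
those generated by the solver described in \cite{GLS12}. The Division rule of
that paper, however, accepts lemmas of any depth.

\section{A lower bound for pure refutations}
\label{sec:lower}

\subsection{The interpolation problems}

Let $n\ge1$, let $m\ge2$ be a power of two, and put
\[
N\defas m^n,\qquad M\defas16m^2N^2,\qquad q\defas M/m .
\]
Let $w$ consist of a variable $u$ and of variables $a^\eps_{j,l}$ for
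$\eps\in\{+1,-1\}$, $j\in[n]$ and $l\in[m]$. We use the abbreviations
\[
v^+_0\defas3u-2,\qquad v^-_0\defas-3u,\qquad
v^\eps_j\defas\sum_{l\in[m]}a^\eps_{j,l}\quad(j\in[n]).
\]
Let $Gw\le d$ be the following system of $2mn+2$ rows, with all constants moved
to the right:
\begin{align*}
\text{row }(\eps,j,l):&\qquad v^\eps_{j-1}-M\,a^\eps_{j,l}\le M-1,\\
\text{row }(\eps,\mathrm{top}):&\qquad v^\eps_n\le-1 .
\end{align*}
For each sign $\eps$, the rows form a chain that carries $v^\eps_0\ge0$ to
$v^\eps_n\ge0$ over the integers. Every integer value of $u$ starts one of the
two chains.

To turn this into an interpolation problem, take two copies $x,z$ of $w$ and one
common variable for each row:
\[
A_{m,n}\defas(y\le Gx),\qquad B_{m,n}\defas(Gz\le y+d).
\]
Each conjunction is satisfiable, and together they imply $G(z-x)\le d$.

\begin{thm}
\label{thm:main}
Let $n\ge1$ and let $m\ge2$ be a power of two.
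\begin{enumerate}
\item $(A_{m,n},B_{m,n})$ has a refutation of size $6mn+7$ and depth at most
  $n$, with two lemmas and $2mn$ cuts. Its only mixed atom is $(z_u-x_u\le0)$.
\item Every pure refutation of $(A_{m,n},B_{m,n})$ has more than $m^n$ atoms or
  at least $m^n$ cuts.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of (1)]
Write $w=z-x$, so that the mixed atom is $(u\le0)$. If it is true, then
$v^-_0\ge0$. If it is false, then $v^+_0\ge0$. Once $v^\eps_{j-1}\ge0$ is known,
row $(\eps,j,l)$ gives $-a^\eps_{j,l}\le(M-1)/M<1$, so $-a^\eps_{j,l}\le0$ is a
cut. One round of $m$ such cuts gives $v^\eps_j\ge0$, and $n$ rounds contradict
row $(\eps,\mathrm{top})$. We obtain one lemma for each truth value of the mixed
atom. There are $4mn+5$ atoms, and $O(mn)$ resolution steps finish the proof.
\end{proof}

For (2) we exhibit $N$ fractional solutions of $A_{m,n}\land B_{m,n}$. Each lies
on several long segments, and some lemma must refute the point together with its
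segments. The segments then prevent any cut from being the first to remove two
of the points.

\subsection{Points that need different cuts}

\begin{lem}
\label{lem:two}
Consider a cutting-plane refutation of $Q$ with at most $N$ cuts. Let
$p,p'\in Q$ have midpoint $o$, and let $g$ be an integral vector such that:
\begin{enumerate}
\item each of the lines $p+\R g$ and $p'+\R g$ contains an integral point;
\item $o\pm Ng\in Q$.
\end{enumerate}
Then the first cut violated by $p$ is not the first cut violated by $p'$.
\end{lem}

\begin{proof}
Write $\mu_i\cdot w\le\delta_i$ for the $i$-th cut, and suppose that both points
first violate the $k$-th. We show by induction that $o\pm(N-i)g\in Q_i$ for
$0\le i\le k$. For $i=k$ this is a contradiction, because $o$ violates the
$k$-th cut.

The case $i=0$ is (2). Let $i\ge1$. By convexity the two points $o\pm(N-i)g$ lie
in $Q_{i-1}$, so it remains to check the $i$-th cut.

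If $\mu_i\cdot g\ne0$, then $|\mu_i\cdot g|\ge1$. Since
$o\pm(N-i+1)g\in Q_{i-1}$, we have
$\mu_i\cdot o+(N-i+1)|\mu_i\cdot g|<\delta_i+1$. Hence
$\mu_i\cdot o+(N-i)|\mu_i\cdot g|<\delta_i$, as required.

If $\mu_i\cdot g=0$, then $\mu_i\cdot p$ and $\mu_i\cdot p'$ are integers by
(1). Both are less than $\delta_i+1$, since $p,p'\in Q_{i-1}$. So both are at
most $\delta_i$, and the cut holds on the whole line $o+\R g$.
\end{proof}

For $\sigma\in[m]^n$ define the point $\xi_\sigma$ by
\[
u=\tfrac13,\qquad
a^\eps_{j,l}=\begin{cases}-1&\text{if }l=\sigma_j,\\0&\text{otherwise.}\end{cases}
\]
At this point $v^\eps_j=-1$ for both signs and all $0\le j\le n$. Therefore the
slack vector $d-G\xi_\sigma$ equals $M$ in the rows $(\eps,j,l)$ with
$l\ne\sigma_j$, which we call \emph{loose} for $\sigma$, and equals $0$ in all
other rows.

For $i\in[n]$ define the vector $g_i$ by
\[
u=\frac{m\,q^{i-1}}3,\qquad
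a^\eps_{j,l}=\begin{cases}\eps\,q^{\,i-1-j}&\text{if }j<i,\\0&\text{if }j\ge i.\end{cases}
\]
Let $e^\eps_{i,l}$ be the unit vector of the variable $a^\eps_{i,l}$. For
$l\ne l'$ put
\[
h_{i,l,l'}\defas g_i+\frac1q\sum_{\eps}\eps\,(e^\eps_{i,l}-e^\eps_{i,l'}),
\qquad
H_\sigma\defas\{h_{i,\sigma_i,l'}\mid i\in[n],\ l'\ne\sigma_i\}.
\]

\begin{lem}
\label{lem:directions}
These vectors have the following properties.
\begin{enumerate}
\item If $h\in H_\sigma$, then $Gh$ is zero outside the rows that are loose for
  $\sigma$, and $\|Gh\|_1=2m^2$.
\item If $\sigma_i\ne\tau_i$, then $g_i=(h+h')/2$ for some $h\in H_\sigma$ and
  $h'\in H_\tau$.
\item The vector $3g_i$ is integral, and for every $\sigma$ one of
  $\xi_\sigma\pm g_i$ is integral.
\end{enumerate}
\end{lem}

\begin{proof}\hfill
\begin{enumerate}
\item A move by $g_i$ changes $v^\eps_j$ by $\eps mq^{\,i-1-j}$ for $0\le j<i$,
  and leaves it unchanged for $j\ge i$. Since $M=mq$, the vector $Gg_i$ equals
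  $\eps m$ in the rows $(\eps,i,l)$ and $0$ elsewhere. The extra summand of
  $h_{i,l,l'}$ changes no $v^\eps_j$. It contributes $-\eps m$ to row
  $(\eps,i,l)$ and $\eps m$ to row $(\eps,i,l')$. So $Gh_{i,l,l'}$ is $0$ in row
  $(\eps,i,l)$, is $2\eps m$ in row $(\eps,i,l')$, and is $\eps m$ in the other
  $m-2$ rows $(\eps,i,\cdot)$.
\item Take $h=h_{i,\sigma_i,\tau_i}$ and $h'=h_{i,\tau_i,\sigma_i}$.
\item Only the coordinate $u$ of $\xi_\sigma$ and of $g_i$ is fractional. As
  $mq^{i-1}$ is a power of two, one of $1\pm mq^{i-1}$ is divisible by $3$.
  \qedhere
\end{enumerate}
\end{proof}

\begin{exa}
Let $m=n=2$, so that $M=1024$. The vector $g_2$ has $u=1024/3$,
$a^\eps_{1,l}=\eps$ and $a^\eps_{2,l}=0$. The point $\xi_\sigma-g_2$ is
integral, with $u=-341$. No move from $\xi_\sigma$ along $\pm g_2$ is feasible,
because each chain has a tight row with $j=2$. The direction
$h_{2,\sigma_2,l'}$ keeps these rows tight by a correction of $1/512$ in four
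coordinates. The corrections for $\sigma_2=1$ and $\sigma_2=2$ are opposite, so
the midpoint of two such points can move far along $\pm g_2$ itself.
\end{exa}

\subsection{Segments that pure atoms do not divide}

We now lift $\xi_\sigma$ to the variables $(x,y,z)$. There are two choices to
make: how to share the slack of each loose row between $A_{m,n}$ and $B_{m,n}$,
and where to place $x$. We make both after seeing the atoms of the refutation.
The \emph{$\sigma$-star} of a point $p=(x,y,z)$ is the set
\[
\{(x,y,z+\lambda h)\mid h\in H_\sigma,\ |\lambda|\le3N\}.
\]

\begin{lem}
\label{lem:star}
Let $\mathcal T$ be a set of at most $N$ pure terms, and let $\sigma\in[m]^n$.
There is a point $p_\sigma=(x,y,z)$, with $x,y$ integral and $z=x+\xi_\sigma$,
such that:
\begin{enumerate}
\item $p_\sigma$ satisfies all inequalities of $A_{m,n}$ and $B_{m,n}$;
\item for each $t\in\mathcal T$, one of $t\le-1$, $t=0$, $t\ge1$ holds on the
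  entire $\sigma$-star of $p_\sigma$;
\item there is an integral point $(y^\circ,z^\circ)$ at which every $B$-pure
  term of $\mathcal T$ has the same sign (negative, zero or positive) as at
  $p_\sigma$.
\end{enumerate}
\end{lem}

\begin{proof}
We shall choose an integral $x$, and a vector $\beta$ with entries in
$\{0,\dots,M\}$ in the loose rows and $0$ elsewhere. Put $z\defas x+\xi_\sigma$
and $y\defas Gz-d+\beta$. Then $y$ is integral, because $G\xi_\sigma$ is. At
this point $B_{m,n}$ says that $\beta\ge0$, and $A_{m,n}$ says that
$\beta\le d-G\xi_\sigma$. This gives (1).

An $A$-pure term is an integer constant on the star, so it satisfies (2). A
$B$-pure term can be written as
\[
t=c\cdot(y+d-Gz)+c_0+f\cdot z
\]
with $c$, $c_0$ and $f$ integral. Its value at $(x,y,z+\lambda h)$ is
\begin{equation}
\label{eq:value}
c\cdot\beta+c_0-\lambda\,c\cdot Gh+f\cdot(x+\xi_\sigma+\lambda h).
\end{equation}

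\emph{Terms with $f=0$.} Let $\kappa$ be the largest absolute value of an entry
of $c$ in a loose row. By Lemma~\ref{lem:directions}(1),
$|\lambda\,c\cdot Gh|\le6m^2N\kappa$ on the star. If $\kappa=0$, then $t$ is an
integer constant there. If $\kappa>0$, then $t$ satisfies (2) unless
\begin{equation}
\label{eq:bad}
|c\cdot\beta+c_0|\le6m^2N\kappa .
\end{equation}
Choose the loose entries of $\beta$ independently and uniformly at random. Fix
all of them except one whose coefficient is $\pm\kappa$. At most $12m^2N+1$
values of the remaining entry satisfy \eqref{eq:bad}. So \eqref{eq:bad} has
probability at most $(12m^2N+1)/(M+1)<1/N$. As there are at most $N$ terms, some
$\beta$ avoids \eqref{eq:bad} for all of them. Fix this $\beta$.

\emph{Terms with $f\ne0$.} Let $z^\circ$ be $z$ with $1/3$ subtracted from its
coordinate $u$, and let $y^\circ\defas Gz^\circ-d+\beta$. Both are integral. By
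\eqref{eq:value}, the values of $t$ on the star differ from $f\cdot x$ by an
amount bounded independently of $x$. The same is true of its value at
$(y^\circ,z^\circ)$. Let $x$ be a large integer multiple of an integral vector
that is orthogonal to none of these finitely many vectors $f$. Then all these
values have the sign of $f\cdot x$ and absolute value at least $1$. This gives
(2) and (3) for the terms with $f\ne0$.

Finally, a $B$-pure term with $f=0$ has the value $c\cdot\beta+c_0$ both at
$p_\sigma$ and at $(y^\circ,z^\circ)$. This completes (3).
\end{proof}

\subsection{Counting the cuts}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Suppose that a pure refutation has at most $N$ atoms and fewer than $N$ cuts.
Let $\mathcal T$ be the set of terms of its atoms, and take the points
$p_\sigma$ of Lemma~\ref{lem:star}.

Fix $\sigma$, and give every atom its truth value at $p_\sigma$. This assignment
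satisfies $A_{m,n}$ and $B_{m,n}$ by Lemma~\ref{lem:star}(1). It also satisfies
every one-sided lemma, because it agrees with the integral point $(x,y)$ on the
$A$-pure atoms and with the integral point $(y^\circ,z^\circ)$ on the $B$-pure
atoms. Hence it falsifies a cutting-plane lemma $\neg\eta_\sigma$. By
Lemma~\ref{lem:star}(2), $Q(\eta_\sigma)$ contains the $\sigma$-star of
$p_\sigma$. The proof of this lemma ends with the empty polyhedron, so one of
its cuts is violated by $p_\sigma$. Assign the first such cut to $\sigma$.

There are $N$ strings and fewer than $N$ cuts. So two strings $\sigma\ne\tau$
are assigned the same cut of the same lemma $\neg\eta$. Choose $i$ with
$\sigma_i\ne\tau_i$, take $h,h'$ from Lemma~\ref{lem:directions}(2), and put
$g\defas(0,0,3g_i)$. By Lemma~\ref{lem:directions}(3), $g$ is integral, and the
lines $p_\sigma+\R g$ and $p_\tau+\R g$ contain integral points. If $o$ is the
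midpoint of $p_\sigma$ and $p_\tau$, then
\[
o\pm Ng=\tfrac12\bigl(p_\sigma\pm(0,0,3Nh)\bigr)
       +\tfrac12\bigl(p_\tau\pm(0,0,3Nh')\bigr)\in Q(\eta),
\]
since $Q(\eta)$ is convex and contains both stars. This contradicts
Lemma~\ref{lem:two}.
\end{proof}

\begin{cor}
\label{cor:lower}
For every $r\ge1$ and infinitely many $S$, there is a pair of conjunctions that
has a refutation of size $S$ and depth at most $r$ with one mixed inequality,
and whose pure refutations all have size at least $(S/10r)^r$.
\end{cor}

\begin{proof}
Take $n=r$ in Theorem~\ref{thm:main}, and note that $S=6mr+7\le10mr$.
\end{proof}

For fixed $r\ge1$, the worst-case cost of removing one mixed inequality is
therefore a power of $S$ with exponent between $r$ and $4r+4$.

The exponent in Theorem~\ref{thm:tree} is also optimal up to a constant factor.
Let $k$ be odd and let $n=(k+1)r/2\ge2$. In the proof of
Theorem~\ref{thm:main}(1), split in addition on
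$v^\eps_j\le-1\lor v^\eps_j\ge0$ for $j=r,2r,\dots,n-r$. This gives a tree with
$k$ splits, $2mn$ cuts and $r$ rounds per leaf. A cutting-plane refutation of
$A_{m,n}\land B_{m,n}$ is a pure refutation with $4mn+4$ atoms, so for large $m$
it needs $m^{(k+1)r/2}$ cuts.

\section{Evaluation of the hard instances}
\label{sec:eval}

We now ask which features of the instances cause the lower bound. In this
section $m=2$, so that $M=2^b$ with $b=2n+6$.

\subsection{Size of the interpolants}

One could try to prove Theorem~\ref{thm:main}(2) by showing that all
interpolants are large. That approach would fail, even for interpolants of the
form that \cite{GLS12} extracts from a cutting-plane proof.

\begin{prop}
The strongest interpolant for $(A_{2,n},B_{2,n})$ can be written as one
inequality with ceilings, using $O(n^2)$ DAG nodes and $O(n)$-bit constants.
\end{prop}

\begin{proof}
We eliminate $x$ from $A_{2,n}$, naming its coordinates like those of $w$. Fix
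$\eps$ and omit it. With $V_0\defas3\eps u$ and $V_j\defas a_{j,1}+a_{j,2}$, the
chain reads $y_{j,l}+Ma_{j,l}\le V_{j-1}$ and $y_{\mathrm{top}}\le V_n$. Put
$T_n\defas y_{\mathrm{top}}$ and
\begin{align*}
T_{j-1}&\defas\min_{a\in\Z}\,\max\{y_{j,1}+Ma,\ y_{j,2}+M(T_j-a)\}\\
&=\tfrac12\bigl(y_{j,1}+y_{j,2}+MT_j+\Delta(y_{j,2}-y_{j,1}+MT_j)\bigr),
\end{align*}
where $\Delta(t)$ is the distance from $t$ to $2M\Z$. By downward induction on
$j$, the rows from level $j$ to the top can be satisfied exactly when
$V_{j-1}\ge T_{j-1}$. Hence $\exists x.A_{2,n}$ is equivalent to
\[
\lceil T^+_0/3\rceil+\lceil T^-_0/3\rceil\le0 .
\]
It remains to express $\Delta$. Let $f_i\defas-\lceil-t/2^i\rceil$, and let
$\operatorname{par}(s)\defas2\lceil s/2\rceil-s$ be the parity of an integer
$s$. Then
\[
\Delta(t)=\operatorname{par}(f_b)+\sum_{0\le i<b}2^i\operatorname{par}(f_i+f_b).
\]
Indeed, the right-hand side is $t\bmod M$ when $f_b$ is even, and
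$M-(t\bmod M)$ when $f_b$ is odd. Each of the $2n$ levels thus adds $O(n)$
nodes.
\end{proof}

\subsection{Size of the coefficients}

The constant $M$ has to be exponential, because $6nM+1$ cuts always refute
$Gw\le d$. To see this, suppose that $v_j\le-1$ has been derived in one chain,
and write $v$ for $v_{j-1}$. The two rows of level $j$ imply $v\le M-1$. If
$v\le c$ is known for an integer $c\ge0$, they also imply
$M(a_{j,l}+c-v)\ge c-M+1>-M$. So $a_{j,l}+c-v\ge0$ is a cut for $l=1,2$. Adding
these gives $2(c-v)\ge1$, and a third cut gives $v\le c-1$. Thus $3M$ cuts lead
from $v_j\le-1$ to $v_{j-1}\le-1$. At the end $v^+_0\le-1$ and $v^-_0\le-1$
force $u=1/3$, and one more cut finishes the proof.

However, $M$ need not appear in the input. On each side, every product with $M$
can be computed by $b$ local variables, each defined to be twice the previous
one. The constant $M$ is obtained in the same way from a variable equal to $1$.
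This gives conjunctions with $O(n^2)$ symbols in which all numbers lie between
$-3$ and $3$. Substituting the definitions turns a pure refutation of the new
pair into one of the old pair with no more atoms or cuts. So the bound $2^n$
still holds.

\subsection{Stronger cuts}

A \emph{split cut} is an inequality that holds on both sides of some split.
Given $v_j\le-1$, the inequality $v_{j-1}\le-1$ is a split cut for
$a_{j,1}\le-1\lor a_{j,1}\ge0$, since the second case forces $a_{j,2}\le-1$.
Hence $2n$ split cuts and one ordinary cut refute $A_{2,n}\land B_{2,n}$.

It is observed in \cite{GLS12} that the Division rule applies to proofs based on
Gomory cuts, and Gomory's fractional cuts are indeed cuts in our sense.
Theorem~\ref{thm:main} shows where this stops: proofs with general split cuts
have no polynomial translation into pure refutations.

\section{Related Work}
\label{sec:related}

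The combination of propositional and theory interpolants is due to McMillan
\cite{McM05}, and the proof system studied here abstracts that of \cite{GLS12}.
Kroening, Leroux and R\"ummer \cite{KLR10} gave a three-variable pair on which
interpolation with modular equalities blows up. That pair is refuted by one cut,
so it is easy in our system. Rollini et al.\ \cite{RBST14} rearrange resolution
proofs to isolate mixed literals, at a cost that can be exponential. Christ,
Hoenicke and Nutz \cite{CHN13} interpolate proofs with mixed literals directly,
with arithmetic lemmas proved by Farkas combinations. Theorem~\ref{thm:main}
differs from a worst-case analysis of one transformation in that it bounds
every pure refutation.

Branch-and-bound with general splits is known in proof complexity as Stabbing
Planes \cite{BFI18}. Removing it face by face goes back to Cook, Coullard and
Tur\'an \cite{CCT87}. Dadush and Tiwari \cite{DT20} use this method for
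enumerative trees, and Fleming et al.\ \cite{FGI21} use it for a simulation
whose cost depends on the coefficients and on the diameter of the polytope. The
additions in Theorem~\ref{thm:tree} are the choice of direction by
Lemma~\ref{lem:flat} and the induction on the weight, which remove these two
parameters. Gl\"aser and Pfetsch \cite{GP24} extract monotone real circuits of
quasi-polynomial size from branch-and-bound trees over $0/1$ variables.

Lemma~\ref{lem:two} adapts Chv\'atal's argument that a tall triangle loses
little height in each round of cuts (see \cite[Chapter~23]{Sch86}). Basu et al.\
\cite{BCDJ22} use that triangle to separate branching from cuts in the
derivation of a valid inequality, and they show that branch-and-cut can be
exponentially better than either method alone. Counting points that need
different cuts is a method of Chv\'atal, Cook and Hartmann \cite{CCH89}, and
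introducing one common variable per constraint resembles a construction of
Hrube\v{s} and Pudl\'ak \cite{HP17}. These lower bounds for cutting planes do
not allow case splits, whereas ours allows all pure ones.

Hirsch and Sluch \cite{HS26} recently proved exponential lower bounds for
DAG-like resolution over cutting planes without Boolean bounds on the variables.
Like us, they choose values for the variables after seeing the refutation. Their
instances are hard whichever splits are used, so they do not separate pure from
mixed refutations.

\section{Conclusions}
\label{sec:concl}

Ceilings make the annotation of a cutting-plane proof cheap, but the ban on
mixed splits can still make the refutation exponentially longer. This happens
already for conjunctions that need only one mixed split and have small
interpolants. For one mixed inequality the worst-case overhead is
$S^{\Theta(r)}$, where $r\ge1$ is the depth of the cuts.

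The lower bound uses integer variables with an exponential range, and we make no
claim about $0/1$ problems. It also does not cover solvers that define new
variables, split on terms with ceilings or on modular equalities, or prove mixed
lemmas by stronger rules. To have short proofs for our instances, an
interpolating solver must accept mixed atoms or leave the system of
Definition~\ref{def:refutation} in some such way.

\begin{thebibliography}{99}
\small

\bibitem{BCDJ22}
A.~Basu, M.~Conforti, M.~Di~Summa, and H.~Jiang.
Complexity of branch-and-bound and cutting planes in mixed-integer
optimization -- II. arXiv:2011.05474.

\bibitem{BFI18}
P.~Beame, N.~Fleming, R.~Impagliazzo, A.~Kolokolova, D.~Pankratov, T.~Pitassi,
and R.~Robere. Stabbing Planes. In \emph{Proc.\ ITCS}, 2018.

\bibitem{BKRW10}
A.~Brillout, D.~Kroening, P.~R\"ummer, and T.~Wahl.
An interpolating sequent calculus for quantifier-free Presburger arithmetic.
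In \emph{Proc.\ IJCAR}, 2010.

\bibitem{CHN13}
J.~Christ, J.~Hoenicke, and A.~Nutz.
Proof tree preserving interpolation. In \emph{Proc.\ TACAS}, 2013.
arXiv:1705.05309.

\bibitem{CCH89}
V.~Chv\'atal, W.~Cook, and M.~Hartmann.
On cutting-plane proofs in combinatorial optimization.
\emph{Linear Algebra and its Applications}, 114/115, 1989.

\bibitem{CCT87}
W.~Cook, C.~R. Coullard, and Gy.~Tur\'an.
On the complexity of cutting-plane proofs.
\emph{Discrete Applied Mathematics}, 18, 1987.

\bibitem{DT20}
D.~Dadush and S.~Tiwari.
On the complexity of branching proofs. In \emph{Proc.\ CCC}, 2020.
arXiv:2006.04124.

\bibitem{DDA09}
I.~Dillig, T.~Dillig, and A.~Aiken.
Cuts from proofs: a complete and practical technique for solving linear
inequalities over integers. In \emph{Proc.\ CAV}, 2009.

\bibitem{FGI21}
N.~Fleming, M.~G\"o\"os, R.~Impagliazzo, T.~Pitassi, R.~Robere, L.-Y. Tan, and
A.~Wigderson. On the power and limitations of branch and cut.
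In \emph{Proc.\ CCC}, 2021. arXiv:2102.05019.

\bibitem{GP24}
M.~Gl\"aser and M.~E. Pfetsch.
Sub-exponential lower bounds for branch-and-bound with general disjunctions via
interpolation. In \emph{Proc.\ SODA}, 2024. arXiv:2308.04320.

\bibitem{GLS12}
A.~Griggio, T.~T.~H. Le, and R.~Sebastiani.
Efficient interpolant generation in satisfiability modulo linear integer
arithmetic. \emph{Logical Methods in Computer Science}, 8(3:03), 2012.
arXiv:1010.4422.

\bibitem{HS26}
E.~A. Hirsch and D.~Sluch.
Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP)
are polynomially equivalent. arXiv:2612.38111, 2026.

\bibitem{HP17}
P.~Hrube\v{s} and P.~Pudl\'ak.
Random formulas, monotone circuits, and interpolation.
In \emph{Proc.\ FOCS}, 2017.

\bibitem{KLR10}
D.~Kroening, J.~Leroux, and P.~R\"ummer.
Interpolating quantifier-free Presburger arithmetic.
In \emph{Proc.\ LPAR-17}, 2010.

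\bibitem{McM05}
K.~L. McMillan. An interpolating theorem prover.
\emph{Theoretical Computer Science}, 345(1), 2005.

\bibitem{Pud97}
P.~Pudl\'ak.
Lower bounds for resolution and cutting plane proofs and monotone computations.
\emph{Journal of Symbolic Logic}, 62(3), 1997.

\bibitem{RBST14}
S.~F. Rollini, R.~Bruttomesso, N.~Sharygina, and A.~Tsitovich.
Resolution proof transformation for compression and interpolation.
arXiv:1307.2028.

\bibitem{Rum26}
P.~R\"ummer. Craig interpolation in program verification.
arXiv:2602.08532, 2026.

\bibitem{Sch86}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\end{thebibliography}

\end{document}
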